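\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\title{Parallel Pancakes with Mostly Uniform Weights, Made Simple}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the task of distinguishing the standard Gaussian on $\R^d$ from a mixture of $k$ ``parallel pancakes''. Diakonikolas, Kane, Karmalkar, Lee and Pittas proved two theorems about it: a Statistical Query (SQ) lower bound of $d^{\Omega(\log k)}$ when the mixing weights are equal, and a tester with exponent $O(k'+\log k)$ when all but $k'$ of them are equal. We give short, self-contained proofs of both from textbook facts. For the lower bound, we round the weights of Gauss--Hermite quadrature and repair the error by moving its nodes. No theorem on designs and no general SQ hardness theorem is needed. For the upper bound, a dimension count replaces the main analytic estimate of the original proof. The resulting guarantee is also stronger, since it does not depend on the smallest mixing weight.
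\end{abstract}

\section{Introduction}

Gaussian mixtures are a basic model of high-dimensional data, and one in which statistical and computational complexity appear to be far apart. The standard evidence for this gap is the family of \emph{parallel pancakes} of \cite{DKS17}. Here the $k$ components have their means on a hidden line, are thin along that line, and are standard Gaussian across it. Such a mixture can share $2k-1$ moments with $\cN(0,I)$, which forces complexity $d^{\Omega(k)}$ on Statistical Query (SQ) algorithms.

Some weights in that construction are exponentially small in $k$, and this matters. Separated pancakes whose weights are at least $1/\mathrm{poly}(k)$ can be clustered in quasi-polynomial time \cite{BS23,ABBKS24}. Diakonikolas, Kane, Karmalkar, Lee and Pittas \cite{DKKLP25} showed that SQ algorithms need complexity $d^{\Omega(\log k)}$ even for equal weights. They also showed that, for testing, $k'$ unrestricted weights add only $O(k')$ to the exponent.

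Their proofs, the only ones known to us, draw on a good deal of machinery. The lower bound combines Kane's topological theorem on designs \cite{Kan15}, the Carbery--Wright inequality, hypercontractivity, Krasikov's bound on Hermite polynomials, and the general SQ theorem of \cite{DKRS23}. The upper bound rests on a lengthy estimate for the geometric mean of a polynomial over an interval. This leads to the question:
\begin{center}
\emph{Do the two theorems follow directly from the basic properties of Hermite polynomials?}
\end{center}
We show that they do. Apart from classical Hermite identities and Gauss quadrature, the lower bound needs Brouwer's fixed point theorem for a cube, and the upper bound needs $(2,4)$-hypercontractivity.

\subsection{Our Results}

Both theorems concern the following problem.

\begin{problem}[Parallel Pancakes Testing Problem]\label{prob}
Fix $k\ge2$ and $\delta\in(0,1]$. Given access to a distribution $D$ on $\R^d$, decide which of the following holds.
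\begin{itemize}
\item $H_0$: $D=\cN(0,I)$.
\item $H_1$: $D=\sum_{i=1}^k w_i\,\cN(\mu_iv,\,I-\delta vv^\top)$, where the unit vector $v$, the real numbers $\mu_i$ and the probability vector $(w_i)$ are unknown.
\end{itemize}
\end{problem}

In the first theorem, access to $D$ is through the oracle of \cite{Kea98}.

\begin{definition}[STAT Oracle]
On a query $f:\R^d\to[-1,1]$ with accuracy $\tau>0$, the oracle may answer with any number within $\tau$ of $\E_D[f]$. An SQ algorithm may be randomized and adaptive, and must succeed with probability at least $2/3$ against every such oracle.
\end{definition}

\begin{theorem}[SQ Lower Bound for Uniform Weights]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $k>C$, let $d\ge2$ satisfy $d\ge(\log k\log d)^2$, and let $\delta\in(0,1]$. Every SQ algorithm for Problem~\ref{prob} makes $2^{d^{\Omega(1)}}$ queries or makes a query of accuracy $d^{-\Omega(\log k)}$, even under the promise that $w_1=\dots=w_k=1/k$.
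\end{theorem}

\paragraph{Remarks} This is Theorem~1.2 of \cite{DKKLP25}. The implied constants do not depend on $\delta$. The centers in our hard instance are at least $\sqrt\delta/k^2$ apart, so its components are statistically separated when $\delta$ is close enough to $1$.

\begin{theorem}[Testing Algorithm for Parallel Pancakes]\label{thm:upper}
Suppose that in Problem~\ref{prob} all but at most $k'\le k$ of the weights are promised to be equal. Given $k,k'$ and $\delta$, Algorithm~\ref{alg} draws $n=(2d/\delta)^{O(k'+\log k)}$ samples, runs in time $\mathrm{poly}(n,d)$, and is correct with probability at least $0.99$.
\end{theorem}

\paragraph{Remarks} This implies Theorem~1.3 of \cite{DKKLP25}, which uses $(kd/\delta)^{O(k'+\log k)}+O(\log(k)/w_{\min})$ samples, where $w_{\min}=\min_iw_i$. In particular, the testing problem requires no dependence on $w_{\min}$.

\subsection{Overview of Techniques}

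As in \cite{DKKLP25}, both results come down to the number of Gaussian moments that a discrete distribution on the line can match.

For Theorem~\ref{thm:lower} we need $k$ equally weighted points that match $m=\Omega(\log k)$ moments exactly. Gauss--Hermite quadrature matches them with only $m$ nodes, whose weights are unequal but at least $2^{-O(m)}$. We round these weights to multiples of $1/k$ and move the nodes to compensate. Trading weights for nodes is an old idea in the theory of equal-weight quadrature \cite{Kui93,Pel10}. What makes it short here is the choice of coordinates. When moments are measured against the \emph{antiderivatives of the Lagrange polynomials}, the Jacobian is the diagonal matrix of quadrature weights. There is then no matrix inverse to estimate, and one pointwise bound from Mehler's formula controls both the weights and the Taylor error.

The same formula gives the SQ bound. Our points have size $O(\sqrt m)$, so the correlation between two hidden directions has an integrable upper bound that is independent of $\delta$. The usual averaging argument \cite{FGRVX17,DKS17,BBHLS21} therefore works however thin the pancakes are, and we do not need \cite{DKRS23}.

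For Theorem~\ref{thm:upper}, suppose that $8t$ moments nearly match, and let $w$ be the common weight. From \cite{DKKLP25} we take the idea of using polynomials that vanish at the $k'$ exceptional points, and the Cauchy--Schwarz argument showing $w\ge2^{-O(k')}/k$. The hard part there is the opposite bound on $w$. It is obtained by multiplying $x^t$ by the squared factors of the exceptional points and estimating the moments of that product for every position of its roots (Lemmas~4.3 and~4.4 and Corollary~4.5 of that paper). We instead let linear algebra choose the polynomial. Every unit-norm $f$ in the span of $h_{3t},h_{3t+3},\dots,h_{3t+3k'}$ has $\E[x^2f^2]>6t$, and one such $f$ vanishes at the exceptional points. Hence some point of weight $w$ lies beyond $\pm\sqrt{2t}$, and Markov's inequality gives $w=O(2^{-t})$. The two bounds on $w$ conflict once $t\gg k'+\log k$.

Like the original tester, ours looks for a deviating empirical moment. To avoid $w_{\min}$, we note that deleting the components that are too light to be sampled preserves the promise on the weights. The analysis then needs only the inequalities of Markov and Chebyshev. Appendix~\ref{app} says more about earlier work.

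\section{Preliminaries}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and $|\cdot|$ is the Euclidean norm. Logarithms are natural unless a base is shown. The standard Gaussian measure, in any dimension, is $\gamma$. The inner product and norm of $L^2(\gamma)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. A distribution $A$ on $\R$ \emph{matches $m$ moments} if $\E_A[p]=\E_\gamma[p]$ for all polynomials $p$ of degree at most $m$.

\subsection{Hermite Analysis}
Let $h_0,h_1,\dots$ be the Hermite polynomials, normalized to be an orthonormal basis of $L^2(\gamma)$. The identities in this section can be found in \cite{Sze75,AAR99,OD14}. First,
\begin{equation}\label{eq:rec}
h_j'=\sqrt j\,h_{j-1},\qquad xh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}.
\end{equation}
Thus, if $\deg p<m$ and $F$ is the antiderivative of $p$ with $\E_\gamma[F]=0$, then
\begin{equation}\label{eq:norms}
\|F\|\le\|p\|,\qquad \|p'\|\le\sqrt m\,\|p\|,\qquad \|xp\|\le2\sqrt m\,\|p\|.
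\end{equation}

\begin{fact}[Gauss--Hermite Quadrature]\label{fact:quad}
The polynomial $h_m$ has $m$ distinct real zeros $z_1,\dots,z_m$. There are weights $\lambda_j>0$ such that $\sum_j\lambda_jp(z_j)=\E_\gamma[p]$ whenever $\deg p\le2m-1$.
\end{fact}

\begin{fact}[Mehler's Formula]
For $0\le\rho<1$, we have $\sum_{j\ge0}\rho^jh_j(x)^2=(1-\rho^2)^{-1/2}e^{\rho x^2/(1+\rho)}$.
\end{fact}

For an integer $m\ge1$, put $J=[-3\sqrt m,3\sqrt m]$ and $M=e^{6m}$. On $J$, the exponential in Mehler's formula is at most $e^{9m/2}$. Hence for $x\in J$,
\begin{equation}\label{eq:mehler}
\sum_{j\ge0}\rho^jh_j(x)^2\le\frac{M}{\sqrt{1-\rho^2}},\qquad\quad
\sum_{j\ge0}2^{m-j}h_j(x)^2\le2^{m+1}e^{9m/2}\le M.
\end{equation}
The second bound and Cauchy--Schwarz give
\begin{equation}\label{eq:point}
p(x)^2\le M\|p\|^2\qquad\text{for } x\in J \text{ and } \deg p\le m.
\end{equation}

\subsection{Probability Facts}

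\begin{fact}[Gaussian Hypercontractivity, see \cite{OD14}]\label{fact:hyper}
If $X$ is any Gaussian vector and $p$ is a polynomial of degree at most $r$, then $\E[p(X)^4]\le9^r\,\E[p(X)^2]^2$.
\end{fact}

\begin{fact}\label{fact:sphere}
The inner product of two independent uniform unit vectors in $\R^d$, $d\ge2$, has density $c_d(1-\rho^2)^{(d-3)/2}$ on $(-1,1)$, where $c_d=\Gamma(\frac d2)/(\sqrt\pi\,\Gamma(\frac{d-1}2))\le\sqrt d$.
\end{fact}

\subsection{Non-Gaussian Component Analysis}
For a finitely supported distribution $A$ on $\R$ and a unit vector $v$, let $P_{A,v}$ be the mixture of the Gaussians $\cN(\sqrt\delta\,av,\,I-\delta vv^\top)$ over $a\sim A$. The alternative in Problem~\ref{prob} is $P_{A,v}$, where $A$ puts weight $w_i$ on $\mu_i/\sqrt\delta$. The identity $\E_{z\sim\gamma}[h_j(\rho a+\sqrt{1-\rho^2}\,z)]=\rho^jh_j(a)$, valid for $|\rho|\le1$, shows that for unit vectors $u,v$,
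\begin{equation}\label{eq:ou}
\E_{P_{A,v}}[h_j(v^\top x)]=\delta^{j/2}\,\E_A[h_j],\qquad
\E_\gamma[h_i(u^\top x)h_j(v^\top x)]=\one(i=j)\,(u^\top v)^j.
\end{equation}

\section{The Uniform Weights Case}

The hard instance for Theorem~\ref{thm:lower} comes from the following proposition.

\begin{proposition}\label{prop:design}
Let $m\ge1$ and $k\ge e^{30m}$ be integers. There are $k$ points in $J=[-3\sqrt m,3\sqrt m]$, at mutual distance at least $k^{-2}$, whose uniform distribution matches $m$ moments.
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:design}}

Take $z_j,\lambda_j$ from Fact~\ref{fact:quad}. For $\ell\in[m]$, let $L_\ell$ be the polynomial of degree $m-1$ with $L_\ell(z_j)=\one(j=\ell)$. Applying the quadrature to $L_\ell^2$ gives $\|L_\ell\|^2=\lambda_\ell\le1$. Applying it to $xL_\ell^2$ and using \eqref{eq:norms} gives $\lambda_\ell|z_\ell|=|\langle xL_\ell,L_\ell\rangle|\le2\sqrt m\,\lambda_\ell$. Therefore
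\[
|z_\ell|\le2\sqrt m\qquad\text{and}\qquad\lambda_\ell\ge1/M,
\]
where the second bound is \eqref{eq:point} for $L_\ell$ at $z_\ell$.

Let $F_\ell$ be the antiderivative of $L_\ell$ with $\E_\gamma[F_\ell]=0$. The polynomials $1,F_1,\dots,F_m$ form a basis of the polynomials of degree at most $m$, so it suffices to find points on which each $F_\ell$ averages to zero. By \eqref{eq:norms} and \eqref{eq:point}, each of $|F_\ell|,|F_\ell'|,|F_\ell''|$ is at most $\sqrt{mM}\le M$ on $J$.

\paragraph{Rounding the weights} Choose integers $n_j\ge0$ with $\sum_jn_j=k$ and $|n_j-k\lambda_j|\le1$. Put $r=M^{-2}$. For $u\in[-r,r]^m$, consider the $k$ points
\[
z_j+u_j+i/k^2\in J\qquad(j\in[m],\ i\in[n_j]),
\]
and let $\Phi_\ell(u)$ be the average of $F_\ell$ over them. The offsets $i/k^2$ serve only to keep the points distinct. Removing them changes $\Phi_\ell(u)$ by at most $M/k$, and then replacing each $n_j/k$ by $\lambda_j$ changes it by at most $mM/k$. What remains is $\sum_j\lambda_jF_\ell(z_j+u_j)$. By Taylor's theorem, this is within $Mr^2/2$ of
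\[
\sum_j\lambda_jF_\ell(z_j)+\sum_j\lambda_jL_\ell(z_j)u_j=\E_\gamma[F_\ell]+\lambda_\ell u_\ell=\lambda_\ell u_\ell.
\]
Since $k\ge M^5$ and $M\ge2(m+1)$, we obtain
\begin{equation}\label{eq:near}
|\Phi_\ell(u)-\lambda_\ell u_\ell|\le\frac{(m+1)M}{k}+\frac{Mr^2}{2}\le M^{-3}\le\lambda_\ell r.
\end{equation}

\paragraph{Moving the nodes} By \eqref{eq:near}, the continuous map $u\mapsto(u_\ell-\Phi_\ell(u)/\lambda_\ell)_{\ell\in[m]}$ sends $[-r,r]^m$ into itself. It has a fixed point by Brouwer's theorem, and there every $\Phi_\ell$ vanishes, as required.

Finally, for $j\ne\ell$ we have $1=L_\ell(z_\ell)-L_\ell(z_j)\le M|z_\ell-z_j|$. Points that come from different nodes are thus at least $1/M-2r-1/k\ge k^{-2}$ apart, and the offsets separate the others. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We show that a fixed query is uninformative for almost every hidden direction.

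\begin{lemma}\label{lem:query}
Let $d$ exceed a suitable absolute constant, let $1\le m\le\sqrt d/\log d$, and let $A$ be a finitely supported distribution on $J$ that matches $m$ moments. Then for every $\delta\in(0,1]$ and every query $f$, a uniform unit vector $v$ satisfies
\[
\Pr_v\Big(\big|\E_{P_{A,v}}[f]-\E_\gamma[f]\big|>d^{-m/10}\Big)\le2e^{-\sqrt d/24}.
\]
\end{lemma}

\begin{proof}
First let $\delta<1$. The density $R_v$ of $P_{A,v}$ relative to $\gamma$ is then a bounded function of $v^\top x$. By \eqref{eq:ou} and moment matching, $R_v-1=\sum_{j>m}b_jh_j(v^\top x)$ in $L^2(\gamma)$, where $b_j^2=\delta^j\E_A[h_j]^2\le\E_A[h_j^2]$. Writing $\rho=u^\top v$, we get
\[
\langle R_u-1,R_v-1\rangle=\sum_{j>m}b_j^2\rho^j\le\E_A\Big[\sum_{j>m}|\rho|^jh_j^2\Big]
\le M\left(d^{-m/4}+\frac{\one(|\rho|>d^{-1/4})}{\sqrt{1-\rho^2}}\right).
\]
The last step is \eqref{eq:mehler}. If $|\rho|\le d^{-1/4}\le1/2$, we use its second bound together with $|\rho|^j\le d^{-m/4}2^{m-j}$. Otherwise we use its first bound. For independent uniform $u,v$, Fact~\ref{fact:sphere} bounds the expectation of the last fraction by $2\sqrt d\,(1-d^{-1/2})^{(d-4)/2}\le e^{-\sqrt d/3}$.

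Let $S$ be any set of directions, of measure $\sigma$. Since $\|f\|\le1$, Cauchy--Schwarz gives
\begin{equation}\label{eq:avg}
\Big(\E_v\big[\one(v\in S)\,(\E_{P_{A,v}}[f]-\E_\gamma[f])\big]\Big)^2
\le\big\|\E_v[\one(v\in S)(R_v-1)]\big\|^2
\le M\big(\sigma^2d^{-m/4}+e^{-\sqrt d/3}\big).
\end{equation}
For fixed $S$, the inequality between the outer terms holds for all $f$. It is therefore a bound, independent of $\delta$, on the total variation distance between $\gamma$ and the average of $P_{A,v}$ over $S$. That distance is lower semicontinuous under weak convergence, so the inequality also holds at $\delta=1$.

Now take $S=\{v:\E_{P_{A,v}}[f]-\E_\gamma[f]>d^{-m/10}\}$. The left side of \eqref{eq:avg} is at least $\sigma^2d^{-m/5}$, which is at least $2M\sigma^2d^{-m/4}$ once $d^{1/20}\ge2e^6$. Hence $\sigma^2\le d^{m/4}e^{-\sqrt d/3}\le e^{-\sqrt d/12}$. The same argument for $-f$ completes the proof.
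\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m=\lfloor(\log k)/30\rfloor$, and let $A$ be uniform on the points of Proposition~\ref{prop:design}. The hypotheses on $k$ and $d$ imply those of Lemma~\ref{lem:query}. Consider an algorithm that makes at most $e^{\sqrt d/25}$ queries, each with $\tau\ge d^{-m/10}$, and an oracle that answers $\E_\gamma[f]$ whenever this is allowed. Fixing the random bits of the algorithm determines its queries under $H_0$. By Lemma~\ref{lem:query} and a union bound, with probability at least $0.9$ over $v$ its run on $P_{A,v}$ is identical. So if it outputs $H_0$ with probability at least $2/3$ on $\gamma$, then for some $v$ it does so with probability at least $0.6$ on $P_{A,v}$. It therefore does not solve the problem.
\end{proof}

\section{The Mostly Equal Weights Case}

Let $A$ be given by at most $k$ points $a_i\in\R$, not necessarily distinct, with weights $w_i$. We call $A$ \emph{mostly uniform} if, apart from at most $k'$ \emph{exceptional} indices, all $w_i$ have a common value $w$. If every index is exceptional, we set $w=0$. Throughout this section,
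\[
t=\lceil\log_2k\rceil+4k'+4\qquad\text{and}\qquad m=8t.
\]
Theorem~\ref{thm:upper} rests on the fact that such an $A$ cannot come close to matching $m$ moments.

\begin{proposition}\label{prop:gap}
Every mostly uniform distribution $A$ satisfies $\sum_{j=1}^m\E_A[h_j]^2>4^{-m}$.
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:gap}}

Suppose not. By Cauchy--Schwarz, $|\E_A[g]-\E_\gamma[g]|\le2^{-8t}\|g\|$ whenever $\deg g\le8t$. If $\deg f\le4t$, then Fact~\ref{fact:hyper} gives $\|f^2\|\le3^{4t}\|f\|^2$. Since $(3/4)^{4t}\le1/2$, taking $g=f^2$ yields
\begin{equation}\label{eq:iso}
\tfrac12\|f\|^2\le\E_A[f^2]\le\tfrac32\|f\|^2\qquad\text{whenever }\deg f\le4t.
\end{equation}

\paragraph{Lower bound on $w$} This step follows \cite{DKKLP25}. Let $q$ be a unit-norm polynomial of degree at most $k'$ that vanishes at the exceptional points. Apply \eqref{eq:iso} to $q$ and $q^2$. With Cauchy--Schwarz and Fact~\ref{fact:hyper}, this gives
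\begin{equation}\label{eq:wlow}
\tfrac14\le\E_A[q^2]^2\le\Pr_A(q\ne0)\,\E_A[q^4]\le kw\cdot\tfrac32\cdot9^{k'}.
\end{equation}

\paragraph{Upper bound on $w$} The span of $h_{3t},h_{3t+3},\dots,h_{3t+3k'}$ has dimension $k'+1$, so it contains a unit-norm $f$ that vanishes at the exceptional points. By \eqref{eq:rec}, the polynomials $xh_j$ for these indices $j$ are orthogonal and have squared norm $2j+1$. Thus $\|xf\|^2>6t$. As $\deg(xf)\le3t+3k'+1\le4t$, we get from \eqref{eq:iso} that
\[
\E_A[x^2f^2]>3t\ge2t\,\E_A[f^2].
\]
So some index $i$ has $a_i^2>2t$ and $f(a_i)\ne0$. This index is not exceptional, so its weight is $w$. Applying \eqref{eq:iso} to $x^t$ and then the AM--GM inequality gives
\begin{equation}\label{eq:wup}
w\,(2t)^t\le\E_A[x^{2t}]\le\tfrac32\cdot1\cdot3\cdots(2t-1)\le\tfrac32\,t^t.
\end{equation}

Together, \eqref{eq:wlow} and \eqref{eq:wup} give $2^t\le9^{k'+1}k$. This contradicts $2^t\ge16^{k'+1}k$. \qed

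\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\Psi(x)\in\R^N$ list the products $h_{\alpha_1}(x_1)\cdots h_{\alpha_d}(x_d)$ of total degree between $1$ and $m$, so that $N\le(d+1)^m$. These products form an orthonormal basis of the polynomials on $\R^d$ with degree at most $m$ and Gaussian mean zero. Set
\[
\theta=(\sqrt\delta/2)^m,\qquad n_1=\lceil10^6N/\theta^2\rceil,\qquad\eta=\frac1{200kn_1},\qquad n_2=\frac{400\cdot9^m}{\eta}.
\]

\begin{algorithm}[ht]
\caption{Testing Algorithm}\label{alg}
\begin{algorithmic}[1]
\State Let $T_1\in\R^N$ be the average of $\Psi(x)$ over $n_1$ samples.
\State Let $T_2\in\R$ be the average of $|\Psi(x)|^2$ over $n_2$ samples.
\State \Return $H_1$ if $|T_1|>\theta/2$ or $T_2>200N$, and $H_0$ otherwise.
\end{algorithmic}
\end{algorithm}

Since $k\le2^m$, the number of samples is $n=n_1+n_2=(2d/\delta)^{O(m)}$, where $m=O(k'+\log k)$. Since $N,m\le n$, the running time is $\mathrm{poly}(n,d)$.

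Under $H_0$ we have $\E[|T_1|^2]=N/n_1$ and $\E[T_2]=N$. By Markov's inequality, the error probability is at most $4\cdot10^{-6}+1/200<0.01$.

Now assume $H_1$. Call component $i$ \emph{heavy} if $w_i\ge\eta$. The other components have total weight at most $k\eta=1/(200n_1)$. Let $D'=P_{A,v}$ be the mixture conditioned on drawing a heavy component. The equal weights are either all kept or all discarded, so $A$ is mostly uniform. By \eqref{eq:ou} and Proposition~\ref{prop:gap}, the vector $b=(\E_{D'}[h_j(v^\top x)])_{j\in[m]}$ has $|b|>\theta$.

The polynomial $p(x)=|b|^{-1}\sum_jb_jh_j(v^\top x)$ has Gaussian mean zero and norm one. Hence $p=c^\top\Psi$ for a unit vector $c$. It follows that $|T_1|$ is at least the average of $p$ over the first sample, and $T_2$ is at least the average of $p^2$ over the second. Moreover, $\E_{D'}[p]=|b|>\theta$.

\paragraph{Case 1: $\E_{D'}[p^2]\le800N$} With probability at least $0.995$, the first $n_1$ samples all come from heavy components. Conditioned on this event, they are independent draws from $D'$. By Chebyshev's inequality, the average of $p$ is then at most $\theta/2$ with probability at most $3200N/(n_1\theta^2)\le0.0032$. So $|T_1|>\theta/2$ with probability at least $0.99$.

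\paragraph{Case 2: $\E_{D'}[p^2]>800N$} For a sample $x$ from $D$, let $\xi=p(x)^2$ if its component is heavy, and $\xi=0$ otherwise. Let $s_i$ be the mean of $p^2$ under component $i$. With sums over heavy $i$, we have $\E[\xi]=\sum_iw_is_i\ge\frac12\E_{D'}[p^2]>400N$. Applying Fact~\ref{fact:hyper} to each component gives
\[
\E[\xi^2]\le9^m\sum_iw_is_i^2\le\frac{9^m}{\eta}\sum_i(w_is_i)^2\le\frac{9^m}{\eta}\,\E[\xi]^2.
\]
By Chebyshev's inequality, the average of $\xi$ over $n_2$ samples falls below $\E[\xi]/2$ with probability at most $4\cdot9^m/(\eta n_2)=0.01$. So $T_2>200N$ with probability at least $0.99$.

In both cases the algorithm outputs $H_1$ with probability at least $0.99$. \qed

\section{Conclusions and Future Work}

Both theorems of \cite{DKKLP25} have direct proofs. The hard instance with $k$ equal weights can be taken to be a small perturbation of the instance of \cite{DKS17} with $\Theta(\log k)$ components, and the cost of testing does not depend on the smallest weight. We made no attempt to optimize constants. We also do not address the question, raised in \cite{DKKLP25}, of learning the hidden direction at a comparable cost.

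\appendix
\section{Additional Related Work}\label{app}

Point sets as in Proposition~\ref{prop:design} are known as designs, or as Chebyshev-type quadratures. Seymour and Zaslavsky \cite{SZ84} proved that they exist in great generality. The closest precedent for our construction is due to Kuijlaars \cite{Kui93}, who showed that a small change in the weights of a quadrature can be absorbed by moving its nodes; see \cite[Section~2.1]{Pel10}. Peled \cite{Pel10} obtained explicit bounds for measures on an interval through a quantitative inverse mapping theorem. Lee and Jo \cite[Lemma~5.5]{LJ26} use a related equal-weight correction in the Chebyshev basis. Fixed point arguments for designs appear in \cite{BV10,Kan15}. Deriving \eqref{eq:point} from Mehler's formula is standard; see, for example, \cite[Corollary~A.5]{JG26}.

In Lemma~\ref{lem:query}, the Hermite expansion of the correlation comes from \cite{DKS17}. Averaging over the alternatives that a query detects is the statistical dimension argument of \cite{FGRVX17}, which \cite{BBHLS21} formulate for a prior. The theorem of \cite{DKRS23} is much more general than our lemma, since it allows unbounded support, approximate moment matching and hidden subspaces.

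The principle behind \eqref{eq:wup}, that an extreme node of an accurate quadrature must carry little weight, goes back to Bernstein; see \cite[Theorem~1.6]{Pel10}. Gautschi \cite{Gau75} studied the limits on the degree of equal-weight quadratures for the Gaussian. The extension to $k'$ exceptional weights is due to \cite{DKKLP25}, and Proposition~\ref{prop:gap} is an explicit form of their Proposition~4.1.

\end{document}
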